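\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{The Optimal Memory Size for Experience Replay\\ on Drifting Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay requires a memory size, which is usually chosen by trial and error. Liu and Zou showed, in a game with two weights, that learning can suffer from a memory that is too small or too large. We determine the dependence on memory size for linear temporal-difference (TD) learning with any number of weights, no model mismatch, and a generic smoothly drifting stream of episodes. One formula gives the learning time, up to constant factors, as a function of the memory size, step size, minibatch size and drift speed. It has $K$ separate local optima, where $K$ is the number of derivatives of the features needed to span the weight space. Between these optima, learning is slower by polynomial factors. We also find the global optimum with its exact constant: if the buffer starts full of irrelevant experience, the best memory size is asymptotically the fraction $1-(2K+1)^{-2}$ of the learning time. With noisy rewards, replay with a memory of this order matches the sample complexity of the best estimator up to a constant factor. Finally, we identify when prioritization helps, and give an adaptive rule that reaches the optimal order using only TD errors.
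\end{abstract}

\section{Introduction}

An agent that uses experience replay (ER) keeps its most recent experience in a buffer and learns from random samples of it \cite{lin,mnih}. Prioritized replay (pER) favors the samples with large TD error \cite{schaul}. Experiments show that the size of the buffer matters, and that larger is not always better \cite{zhang,fedus}.

Liu and Zou \cite{liu} found that this happens even when every stored experience is correct and the value function is exactly representable. In their LineSearch game, an agent moves slowly along a line and learns a slope and an intercept. They analyzed an ODE model of this game, observed that the error depends non-monotonically on the memory size, compared ER with pER, and proposed a heuristic for adapting the size. Their work leaves three general questions. What is the law that relates memory size to learning speed? Which size is best? Can an agent provably find it?

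We answer these questions in the regime that LineSearch exemplifies, where the value function is fixed and the experience drifts smoothly through feature space.

\paragraph{Contributions.}
Our results concern the sampled algorithm itself, in any dimension. Theorem~\ref{thm:law} gives matching upper and lower bounds on the learning time for each generic feature path. It reveals an effect that cannot be seen with two weights: as the memory grows, learning alternately speeds up and slows down by unbounded factors. Theorem~\ref{thm:exact} gives the limiting learning curve near the best memory size, and hence that size with its exact constant. Theorem~\ref{thm:per} shows that, at discount zero, pER changes the order of the learning time exactly when the memory is too large. Theorem~\ref{thm:noise} shows that well-sized replay is statistically optimal under reward noise, whereas learning without replay is polynomially slower for every step size. Theorem~\ref{thm:adapt} gives an adaptive memory algorithm of optimal order.

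\paragraph{Related works.}
Much of the theory of replay assumes a mixing Markov chain and studies how the buffer reduces correlations \cite{nagaraj,lim,nakul}. Optimal window lengths are known when the \emph{target} drifts, so that old data are biased \cite{cheung,lanzillotta}. In our setting old data are never biased, and the best memory is much shorter than the time needed to visit the state space.

The closest mathematical results come from adaptive control. Convergence bounds for gradient estimators deteriorate at high gain \cite{sondhi}, and the estimators can freeze \cite{barabanov}. Chitour, Mason and Prandi \cite{chitour} determined the worst decay rate over all persistently exciting signals. Their rate corresponds to the term $k=0$ of our formula. It is also classical that accumulating past regressors can restore fast convergence \cite{kreisselmeier}. Freezing under strong, slowly rotating measurements is the Zeno effect of quantum mechanics \cite{misra}. To our knowledge, its repeated return as the memory grows, the two-sided law, and the optimal size are new. The proofs borrow the positivity of on-policy TD updates \cite{tsitsiklis,hasselt}, Kato's transport equation \cite{kato}, and perturbed test functions \cite{kushner}.

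\section{A Model of Experience Replay with Drifting Features}

At step $t=1,2,\dots$ the agent collects an episode of $r$ transitions. The episode depends on a slowly moving variable $x=vt$, such as the starting state or a curriculum parameter. Its $h$-th transition has feature vector $\phi_h(x)\in\R^d$ and next feature vector $\phi_{h+1}(x)$, where $\phi_{r+1}=0$. The functions $\phi_h$ are smooth and $1$-periodic, with Euclidean norm $|\phi_h|\le1$. Write $\Phi=[\phi_1,\dots,\phi_r]$. We take $1/v$ to be an integer and call $1/v$ steps a \emph{lap}.

The discount factor is $\gamma\in[0,1)$. There is no model mismatch: the reward is $(\phi_h-\gamma\phi_{h+1})\cdot\theta^*$, so the true values are $\phi_h\cdot\theta^*$. The agent has weights $\theta$ and error $e=\theta-\theta^*$.

The memory holds the last $N$ episodes. After storing episode $t$, the agent makes $m$ successive updates. Each draws a transition uniformly from the memory and sets
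\begin{equation}\label{eq:update}
\theta\leftarrow\theta+\alpha\,\delta\,\phi_h,\qquad \delta=(\gamma\phi_{h+1}-\phi_h)\cdot e .
\end{equation}
Here $\delta$ is the TD error and $0<\alpha\le1/2$. We call $g=m\alpha$ the \emph{gain}. This is Algorithm~1 of \cite{liu}, applied to episodes, as long as the stored actions remain greedy. LineSearch at $\gamma=0$ has $r=1$ and, locally, $\phi_1(x)$ equal to a constant multiple of $(x_0+x,1)$.

Let $V_k(x)$ be the span of the columns of $\Phi(x),\Phi'(x),\dots,\Phi^{(k)}(x)$, and let $V_{-1}=\{0\}$.

\begin{assumption}\label{as:depth}
For some $K\ge1$, each of $V_0(x),\dots,V_{K-1}(x)$ has a dimension that is independent of $x$ and less than $d$, and $V_K(0)=\R^d$.
\end{assumption}

We assume this throughout and call $K$ the \emph{depth}. LineSearch has depth $1$. When $d>r$, the assumption holds with $K=\lceil d/r\rceil-1$ for an open dense set of paths $\Phi$. This follows from Thom's transversality theorem, since the rank-deficient $d\times Kr$ matrices have codimension at least two when $Kr<d$.

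At time $0$ the memory is full of \emph{old} episodes. They have length $r$, features of norm at most $1$, and rewards consistent with $\theta^*$. We call this past \emph{uninformative} if its features lie in $V_{K-1}(0)$. One example is an agent that stayed at $x=0$ before it began to move. Another is a \emph{blank} past, in which the old features are zero. This describes an agent entering a region whose weights its earlier experience did not involve.

Fix $\varepsilon\in(0,1)$, and let $e(t)$ be the error after step $t$. The \emph{learning time} is
\[
\tau(N)=\min\Big\{t:\ \sup_{|e(0)|\le1}\E|e(t)|^2\le\varepsilon^2\Big\}.
\]
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Phi,\gamma,\varepsilon$. They may change from line to line.

\section{Analysis of Memory Effects in Any Dimension}

\paragraph{Scales.}
Define
\begin{equation}\label{eq:scales}
\lambda_k=g\,(vN)^{2k}\quad(0\le k\le K),\qquad N_*=\big(g\,v^{2K}\big)^{-1/(2K+1)} .
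\end{equation}
We say that \emph{the drift is slow} if $C\le N_*\le c/v$ for suitable constants. For a fixed gain, this holds for all small $v$.

\paragraph{Effects of memory size.}

\begin{theorem}\label{thm:law}
Suppose that the drift is slow and the past is uninformative. For every $N\ge K+1$,
\begin{equation}\label{eq:law}
\tau(N)\asymp
\begin{cases}
\displaystyle\min\Big\{\frac1{\lambda_K},\ \min_{0\le k<K}\Big(\frac1{\lambda_k}+\frac{\lambda_k}{v^2}\Big)\Big\}, & N\le N_*,\\[3mm]
\displaystyle\max\Big\{N_*\Big(\frac N{N_*}\Big)^{1/(2K+2)},\ \sqrt{\frac Ng}\Big\}, & N\ge N_* .
\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:law}. The best learning time has order $N_*$, and it is attained at $N\asymp N_*$. For $g\le1$, the formula has $K-1$ further local optima. For $1\le k<K$,
\[
\tau\asymp\frac1v\quad\text{at}\quad N\asymp\frac1v\Big(\frac vg\Big)^{\frac1{2k}},
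\qquad\text{but}\qquad
\tau\asymp\frac1v\Big(\frac gv\Big)^{\frac1{2k+1}}\quad\text{at the larger size}\quad N\asymp\frac1v\Big(\frac vg\Big)^{\frac1{2k+1}} .
\]
For example, take $\phi_1(x)=(1,\cos2\pi x,\sin2\pi x)/\sqrt2$ and a fixed gain. Then $K=2$, and the orders of magnitude are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$N$ & $1$ & $v^{-1/2}$ & $v^{-2/3}$ & $v^{-4/5}$ & $v^{-2}$ & $v^{-4}$\\\hline
$\tau(N)$ & $v^{-2}$ & $v^{-1}$ & $v^{-4/3}$ & $v^{-4/5}$ & $v^{-1}$ & $v^{-2}$
\end{tabular}
\end{center}
A tuner who enlarges the memory until performance deteriorates can therefore miss the optimum by an unbounded factor.

The mechanism can be described informally. A window of length $vN$ reveals the $k$-th derivative of the value error, and replay corrects it at rate $\lambda_k$. Meanwhile the drift rotates the spaces $V_k$ at rate $v$, which brings unseen error into view. If $\lambda_k\ll v$, the correction is too weak. If $\lambda_k\gg v$, the error is held orthogonal to $V_k$ and rotates with it, losing almost none of its length. This is the Zeno effect, and it leaves only the rate $v^2/\lambda_k$. The two effects balance at $\lambda_k\asymp v$, and a growing memory passes through this balance once for each $k$ with $1\le k<K$. At level $K$ no unseen direction remains, so more memory keeps helping until old episodes dilute the new ones.

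\paragraph{The exact optimal size.}
Let $\Pi$ be the orthogonal projection onto $\cH=V_{K-1}(0)^\perp$, and put
\[
\Lambda_\nu(s)=\frac1\nu\int_0^s\min(u,\nu)^{2K+1}\,du,\qquad \xi=1-\frac1{(2K+1)^2}.
\]

\begin{theorem}\label{thm:exact}
Suppose that the past is blank, and let $N_*\to\infty$ and $vN_*\to0$. There is a linear map $S$ on $\cH$ with positive definite symmetric part, given explicitly in \eqref{eq:S}, for which the following hold.
\begin{enumerate}
\item[(a)] If $N/N_*\to\nu\in(0,\infty)$, then for each $s>0$, uniformly in $|e(0)|\le1$,
\[
\E\big|e(\lfloor sN_*\rfloor)\big|^2\longrightarrow\big|\exp(-\Lambda_\nu(s)S)\,\Pi e(0)\big|^2 .
\]
\item[(b)] Define $L_\varepsilon>0$ by $\|\exp(-L_\varepsilon S)\|=\varepsilon$. Every minimizer $N_{\rm opt}$ of $\tau$ satisfies
\[
\frac{N_{\rm opt}}{N_*}\longrightarrow\big((2K+1)\,\xi L_\varepsilon\big)^{1/(2K+1)},
\qquad
\frac{N_{\rm opt}}{\tau(N_{\rm opt})}\longrightarrow1-\frac1{(2K+1)^2}.
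\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The last ratio depends on the features only through their depth. It does not depend on the discount, the gain or the target accuracy.

For $r=1$ the map $S$ is a number:
\begin{equation}\label{eq:scalar}
S=\frac{(K!)^2}{(2K)!\,(2K+1)!}\,\big|\Pi\phi_1^{(K)}(0)\big|^2 .
\end{equation}
Only a shrinking neighborhood of $x=0$ is visited in $O(N_*)$ steps, so periodicity plays no role here. For LineSearch with a blank past we obtain
\[
N_{\rm opt}\sim\Big(\frac{32\,(1+x_0^2)\ln(1/\varepsilon)}{m\alpha v^2}\Big)^{1/3},\qquad \tau(N_{\rm opt})\sim\frac98\,N_{\rm opt}.
\]

\paragraph{Performance of prioritized replay.}
Let $\tau_\beta$ be the learning time when transitions are drawn with probability proportional to $|\delta|^\beta$, using their current TD errors. As in the comparison of \cite{liu}, we take $\gamma=0$.

\begin{theorem}\label{thm:per}
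Suppose that $\gamma=0$, the drift is slow and the past is blank. Uniformly in $\beta>0$ and $N\ge K+1$,
\[
\tau_\beta(N)\asymp\tau(N)\quad\text{if }N\le N_*,\qquad \tau_\beta(N)\asymp N_*\quad\text{if }N\ge N_* .
\]
\end{theorem}

Thus prioritization removes the cost of an oversized memory. No priority exponent removes the Zeno slowdowns, or improves the order attained by well-sized uniform replay. The proof, in Appendix~\ref{app:per}, gives the same two estimates for uniform replay from an \emph{empty} buffer, at any discount. In particular, the slowdowns below $N_*$ are not caused by the old episodes.

\paragraph{Noisy rewards.}
Now add independent $\mathcal N(0,\sigma^2)$ noise to each reward. The noise is stored with the transition and is reused whenever that transition is replayed.

\begin{theorem}\label{thm:noise}
Suppose that the past is uninformative.
\begin{enumerate}
\item[(a)] Under uniform replay, noise never decreases $\E|e(t)|^2$. If $\alpha\le(1-\gamma^2)/8$, it increases it by at most $Cg\sigma^2$, for all $N$ and $t$. If also $g\sigma^2\le c$, then Theorem~\ref{thm:law} remains valid.
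\item[(b)] Any estimator whose mean squared error is at most $\varepsilon^2$ for all $|\theta^*|\le1$ needs at least $c\,(\sigma^2/v^{2K})^{1/(2K+1)}$ new episodes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Fix $\sigma>0$, and take $m=1$, a small constant $\alpha$ and $N\asymp N_*$. Replay then learns from $O(v^{-2K/(2K+1)})$ episodes, and no estimator improves this order. Without replay ($N=m=1$), every step size $\alpha\le1/2$ needs at least $c/v$ episodes, by \eqref{eq:crude} below.

\section{An Adaptive Memory Size Algorithm of Optimal Order}

\paragraph{Intuition.}
The best size depends on the drift speed, which the agent may not know. Liu and Zou \cite{liu} suggested letting the TD errors of stored transitions control the size. We follow that idea with a different test. Along a short smooth stretch, TD errors are nearly polynomial in time, so no part of the stretch has a mean squared error far above that of the whole. A recent window with far larger errors than the whole memory is therefore evidence of dilution.

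\paragraph{Algorithm description.}
Algorithm~\ref{alg:adapt} keeps the longest recent window whose mean squared TD error is within a factor $\kappa$ of the largest. Deleted episodes are lost permanently.

\begin{algorithm}[ht]
\caption{Replay with an adaptive memory size}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} minibatch size $m$, step size $\alpha$, tolerance $\kappa\ge1$, an initial memory of any size $N$
\FOR{$t=1,2,\dots$}
\STATE Store episode $t$ and set $N\leftarrow N+1$
\FOR{$j=1$ to $m$}
\STATE For each $n\le N$, let $\Delta_n$ be the mean squared TD error of the newest $n$ episodes
\STATE Set $N\leftarrow\max\{n:\kappa\Delta_n\ge\max_i\Delta_i\}$ and keep only the newest $N$ episodes
\STATE Draw a transition uniformly from the memory and apply \eqref{eq:update}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Performance.}

\begin{theorem}\label{thm:adapt}
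There is a number $\kappa_0$, depending only on $K$, with the following property. Fix $\kappa\ge\kappa_0$, and allow the constants to depend on $\kappa$. If the drift is slow, Algorithm~\ref{alg:adapt} has learning time at most $CN_*$, whatever the number and the features of the old episodes. If the past is uninformative, every rule for choosing memory sizes has learning time at least $cN_*$.
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. By Theorem~\ref{thm:law}, no fixed size has this guarantee for all slow drift speeds.

\paragraph{Additional considerations.}
The dimensions of $V_0,\dots,V_{K-1}$ increase strictly, so $K<d$ and $\kappa$ can be chosen from $d$ alone. The guarantee counts episodes and weight updates. It does not count the pass through the memory that each test requires.

\section{Discussion}

For smoothly drifting experience, the order of the learning time is determined by the memory size, the gain, the drift speed and one integer, the depth. The best memory is about as long as the time needed to learn. Below that size, performance need not improve with more memory, nor with more updates per step.

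The results have limits. The features are linear, the episodes are deterministic functions of $x$, and the path does not react to the weights. The constants depend on $\Phi$, and we have not studied their growth with $d$ or run experiments. The exact ratio in Theorem~\ref{thm:exact} is specific to a blank past, although the orders in Theorem~\ref{thm:law} are not. Theorem~\ref{thm:law} also does not resolve constant-factor effects at moderate speeds, such as those plotted in \cite{liu} for a single initialization. A natural next problem is drift that is generated by the agent's own learning.

\appendix

\section{The learning time for a fixed memory size}\label{app:law}

\subsection{Basic estimates}

Put $w=vN$ and $\omega=vN_*$. Then $\omega=(v/g)^{1/(2K+1)}$ and $gN_*=\omega^{-2K}$. Slow drift makes $\omega$ and $v$ small. In particular, $g\ge v$ and $1/g\le N_*$.

Place the $j$-th update of step $t$ at time $t-1+j/m$. This makes $e$ a right-continuous step function of real time. For an update that uses the set $W$ of episodes, with old episodes indexed by $i\le0$, define
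\[
M^2=\frac1{|W|}\sum_{i\in W,\ i\ge1}|\Phi(vi)^\top e|^2 .
\]
Let $M(s)$ be its value just before the first update after time $s$. For integers $a<b$, set
\[
D(a,b)=\E|e(a)|^2-\E|e(b)|^2,\qquad Y(a,b)=\sum_{\text{updates in }(a,b]}\alpha|\delta| .
\]
We always take $|e(0)|\le1$.

\begin{lemma}\label{lem:energy}
Under uniform replay, even if $W$ depends on the history, each update $e\mapsto e^+$ satisfies
\begin{equation}\label{eq:onestep}
|e|^2-\E\big[|e^+|^2\mid\text{history}\big]\ \ge\ \tfrac\alpha2\,\E[\delta^2\mid\text{history}]\ \ge\ c\alpha M^2 .
\end{equation}
Consequently $\E|e|^2$ is nonincreasing, $D=D(a,b)\le1$, and
\begin{equation}\label{eq:energy}
\E\sum_{(a,b]}\alpha\delta^2\le2D,\qquad g\,\E\int_a^bM^2\,ds\le CD,\qquad \E\,Y(a,b)^2\le2g(b-a)D .
\end{equation}
\end{lemma}

\begin{proof}
Within one episode, let $q_h=\phi_h\cdot e$ and $\delta_h=\gamma q_{h+1}-q_h$. Then $2\delta_hq_h=\gamma^2q_{h+1}^2-q_h^2-\delta_h^2$. Since $q_{r+1}=0$,
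\begin{equation}\label{eq:positive}
\sum_h2\delta_hq_h\le-\sum_h\delta_h^2-(1-\gamma^2)\sum_hq_h^2 .
\end{equation}
An update satisfies $|e^+|^2\le|e|^2+2\alpha\delta_hq_h+\alpha^2\delta_h^2$. Averaging and using $\alpha\le1/2$ gives the first inequality in \eqref{eq:onestep}. The triangle inequality gives $\sum_h\delta_h^2\ge(1-\gamma)^2\sum_hq_h^2$, which proves the second. Summing \eqref{eq:onestep} proves the first two bounds in \eqref{eq:energy}. The third follows from the first by Cauchy--Schwarz.
\end{proof}

For $0\le k\le K$, let $P_k(x)$ be the orthogonal projection onto $V_{k-1}(x)^\perp$. By Assumption~\ref{as:depth} it is smooth and periodic. Taylor's theorem, and differentiation of $P_k^2=P_k$, give
\begin{equation}\label{eq:taylor}
|P_k(x)\phi_h(x')|\le C|x-x'|^k,\qquad P_kP_k'P_k=(I-P_k)P_k'(I-P_k)=0 .
\end{equation}

\begin{lemma}\label{lem:window}
There is $w_0\in(0,1)$, depending only on $\Phi$, with the following property. Let $W$ consist of $n\ge K+1$ consecutive integers. Suppose that $\ell=vn\le w_0$ and $|x-vi|\le\ell$ for all $i\in W$. Put $R^2=n^{-1}\sum_{i\in W}|\Phi(vi)^\top e|^2$. Then:
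\begin{enumerate}
\item[(a)] $|(I-P_{k+1}(x))e|\le C(\ell^{-k}R+\ell|e|)$ for $0\le k<K$;
\item[(b)] $R\ge c\,\ell^K|e|$ if $x$ is within $w_0$ of an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
The points $u_i=(vi-x)/\ell$ lie in $[-1,1]$ and have spacing $1/n$. The coefficients of a polynomial of degree at most $K$ are bounded by a constant $C_K$ times its root mean square on these points. This follows by compactness: any weak limit of their empirical measures has at least $K+1$ atoms or is uniform on an interval.

Apply this fact to the Taylor polynomial of degree $k\le K$ of $u\mapsto\Phi(x+\ell u)^\top e$. For $j\le k$ we get
\[
\ell^j|\Phi^{(j)}(x)^\top e|\le C(R+\ell^{k+1}|e|).
\]
For $k<K$, the matrix $[\Phi,\dots,\Phi^{(k)}]$ is periodic and has constant rank. Its nonzero singular values are thus bounded below, which proves (a). For $k=K$, it has rank $d$ near the integers, and there $|e|\le C(\ell^{-K}R+\ell|e|)$. Taking $w_0$ small proves (b).
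\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that the past is uninformative and $e(0)=z$ is a unit vector in $\cH$. Consider any replay rule that satisfies \eqref{eq:onestep}. If each update up to step $t$ uses a new episode with probability at most $p$, then
\[
\E|z\cdot e(t)-1|\le C\sqrt{gtp}\,\min(vt,1)^K .
\]
With $p=1$, the right side is at most $C(t/N_*)^{K+1/2}$. Hence the learning time is at least $cN_*$.
\end{lemma}

\begin{proof}
An old transition leaves $z\cdot e$ unchanged. By \eqref{eq:taylor}, a new one changes it by at most $C\alpha|\delta|\min(vt,1)^K$. By Cauchy--Schwarz and \eqref{eq:energy}, the expected sum of $\alpha|\delta|$ over the updates that use new episodes is at most $\sqrt{2gtp}$. The last claim follows from $\E|e|^2\ge(\E\,z\cdot e)^2$.
\end{proof}

\subsection{Small memory}

Let $K+1\le N\le N_*$, so that $w\le\omega$ is small. Denote the first expression in \eqref{eq:law} by $F$.

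\paragraph{Upper bound from level $K$.}
Suppose that $t\ge N$ and $vt$ is within $w_0$ of an integer. By \eqref{eq:onestep} and Lemma~\ref{lem:window}(b), step $t$ multiplies $\E|e|^2$ by at most $\exp(-c\lambda_K)$. The first $\lfloor w_0/v\rfloor$ steps of each lap have $vt$ this close to an integer. So at least $w_0t/2-N$ of the first $t$ steps qualify, and
\begin{equation}\label{eq:top}
\tau(N)\le C(N+1/\lambda_K).
\end{equation}
This bound needs only $N\ge K+1$ and $w\le w_0$. For $N\le N_*$ we have $N\lambda_K\le1$, so $\tau\le C/\lambda_K$.

\paragraph{Upper bound from level $k<K$.}
Write $P=P_k$. Consider the transport equation $\zeta'=P'\zeta$ on $[0,1]$, with $\zeta(0)$ in the range of $P(0)$. We claim that
\begin{equation}\label{eq:observe}
\sup_x|\zeta(x)|^2\le C\int_0^1|(I-P_{k+1})\zeta|^2\,dx .
\end{equation}
By \eqref{eq:taylor}, $y=(I-P)\zeta$ solves $y'=-PP'y$, so $y$ vanishes. Thus $\zeta=P\zeta$, and $\zeta'=P'P\zeta\in V_{k-1}$. Suppose that the integral in \eqref{eq:observe} is zero, so that $\zeta\perp V_k$ everywhere. Differentiating $\zeta^\top\Phi^{(j)}=0$ for $j<k$ gives $\zeta'\perp V_{k-1}$. Hence $\zeta'=0$. The constant vector $\zeta$ is orthogonal to $\Phi(x)$ for all $x$, and therefore to $V_K(0)=\R^d$. So $\zeta=0$. Since the solutions form a finite-dimensional space, \eqref{eq:observe} follows.

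Now consider any lap after the first, parametrized by $x\in[0,1]$. Its memory contains only new episodes. Let $D$ and $Y$ refer to this lap, and put
\[
u=Pe,\qquad b^2=\int_0^1|(I-P_{k+1})e|^2\,dx .
\]
Between updates, $u'=P'u+P'(I-P)e$, and $|(I-P)e|\le|(I-P_{k+1})e|$. By \eqref{eq:taylor}, the jumps of $u$ have total size at most $Cw^kY$. Let $\zeta$ solve the transport equation with $\zeta(0)=u(0)$. Gronwall's inequality gives
\[
\sup_x|u-\zeta|\le C(b+w^kY).
\]
The projections are nested, so $|(I-P_{k+1})u|\le|(I-P_{k+1})e|$. Combining these facts with \eqref{eq:observe} gives $\sup_x|u|\le C(b+w^kY)$. By Lemma~\ref{lem:window}(a),
\[
\int_0^1|e|^2dx\le C(b^2+w^{2k}Y^2)\le C\Big(w^{-2k}\int_0^1M^2dx+w^2\int_0^1|e|^2dx+w^{2k}Y^2\Big).
\]
As $w$ is small, the middle term can be absorbed on the left. Take expectations, and use \eqref{eq:energy} with $dx=v\,ds$. Since $\E|e|^2$ is nonincreasing,
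\[
\E|e(\text{end of lap})|^2\le QD,\qquad Q=C\Big(\frac v{\lambda_k}+\frac{\lambda_k}v\Big)\ge1 .
\]
Each such lap therefore multiplies $\E|e|^2$ by at most $Q/(1+Q)$. Hence $\tau\le CQ/v\le C(1/\lambda_k+\lambda_k/v^2)$. Together with the bound from level $K$, this proves $\tau\le CF$.

\paragraph{Lower bound.}
Fix a small constant $c_1$. If $N\ge c_1N_*$, then $F\le1/\lambda_K\le c_1^{-2K}N_*$, and Lemma~\ref{lem:hard} suffices. So let $N<c_1N_*$, and start from a unit vector $z\in\cH$. Lemma~\ref{lem:hard} gives $\tau>N$ and $\E\,z\cdot e(N)\ge1-Cc_1$.

Fix $1\le k\le K$ and put $f(s)=|P_k(vs)e(s)|$. Since $P_k(0)z=z$, we have $\E f(N)\ge1-Cc_1-Cw$. Between updates, \eqref{eq:taylor} gives
\[
(f^2)'=2v\,(P_ke)^\top P_k'(I-P_k)e ,
\]
so $|f'|\le Cv|(I-P_k)e|$ almost everywhere. After time $N$, an update changes $f$ by at most $Cw^k\alpha|\delta|$. Lemma~\ref{lem:window}(a) now gives, for $t\ge N$,
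\[
f(t)\ge f(N)-Cv\int_N^t\big(w^{1-k}M+w|e|\big)\,ds-Cw^kY(N,t).
\]
By \eqref{eq:energy} and Cauchy--Schwarz,
\[
\E f(t)\ge1-C\Big(c_1+w+\sqrt{tv^2/\lambda_{k-1}}+vwt+\sqrt{t\lambda_k}\Big).
\]
Let $\rho=v^2/\lambda_{k-1}+\lambda_k$. Since $\lambda_k=w^2\lambda_{k-1}$, we have $\rho\ge2vw$. For small $c_1$ and $w$, the right side thus exceeds $\varepsilon$ whenever $t\le c/\rho$. Hence $\tau\ge c/\rho$.

Choose $k$ to be the least index in $\{1,\dots,K\}$ with $\lambda_k<v$, or $k=K$ if there is none. Then $\lambda_{k-1}\ge v$, which gives $F\le2\lambda_{k-1}/v^2$. Also $F\le2/\lambda_k$, because either $k=K$ or $\lambda_k<v$. Therefore $F\rho\le4$, and $\tau\ge cF$.

\subsection{Large memory}

Let $N\ge N_*$, and denote the second expression in \eqref{eq:law} by $T$. It satisfies
\[
gT^2\min(vT,1)^{2K}=N,\qquad T\ge N_* .
\]
For $t\le T$, Lemma~\ref{lem:hard} with $p=t/N$ gives $\E|z\cdot e(t)-1|\le Ct/T$. Hence $\tau\ge cT$.

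For the upper bound, we first show that for $t\ge K+1$,
\begin{equation}\label{eq:info}
\sum_{i=1}^t|\Phi(vi)^\top e|^2\ge c\,t\min(vt,1)^{2K}|e|^2 .
\end{equation}
If $vt\le w_0$, this is Lemma~\ref{lem:window}(b). Otherwise, apply that lemma to the block $\{1,\dots,\lfloor w_0/v\rfloor\}$ and to its translates by whole laps. At least $vt/2$ of these disjoint blocks lie in $\{1,\dots,t\}$, and each contributes at least $c|e|^2/v$.

For $T\le t\le N$, every new episode is in the memory, so \eqref{eq:info} gives $M^2\ge c|e|^2/(gT)$. Each such step multiplies $\E|e|^2$ by at most $\exp(-c/T)$. Thus there is a constant $C_1$ such that $\tau\le C_1T$ whenever $C_1T\le N$.

If instead $N<C_1T$, the definition of $T$ and the bound $1/g\le N_*$ give $N\le CN_*$. Then $w\le C\omega\le w_0$, and \eqref{eq:top} gives $\tau\le CN_*\le CT$. This completes the proof of Theorem~\ref{thm:law}.\qed

\section{Analytic solution near the optimal memory size}\label{app:exact}

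\paragraph{The limiting matrix.}
Let $\Pi_k=P_k(0)-P_{k+1}(0)$ for $k<K$, and let $\Pi_K=\Pi$. These orthogonal projections sum to $I$. Define
\[
\Gamma_a=\sum_{k=0}^Ka^k\Pi_k,\qquad \psi_h(u)=\sum_{k=0}^K\frac{u^k}{k!}\,\Pi_k\phi_h^{(k)}(0),\qquad
G(u)=\frac1r\sum_{h=1}^r\psi_h(u)\big(\psi_h(u)-\gamma\psi_{h+1}(u)\big)^\top .
\]
Since $\Pi_k\phi_h^{(j)}(0)=0$ for $j<k$, Taylor's theorem gives, for bounded $u$,
\begin{equation}\label{eq:blowup}
\Gamma_\omega^{-1}\phi_h(\omega u)=\psi_h(u)+O(\omega).
\end{equation}
The coefficients of the polynomials $\psi_h$ span $\R^d$. By \eqref{eq:positive}, the integral of $G$ over any interval of positive length therefore has positive definite symmetric part. Inversion and compression to a subspace preserve this property. So we can define
\begin{equation}\label{eq:S}
B_1=\int_0^1G(u)\,du,\qquad S=\big(\Pi B_1^{-1}\big|_{\cH}\big)^{-1},
\end{equation}
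and $S$ has positive definite symmetric part. In particular, $\|\exp(-LS)\|$ decreases strictly and continuously from $1$ to $0$, so $L_\varepsilon$ is well defined. If $r=1$, then $d=K+1$ and $B_1$ is a diagonally rescaled Hilbert matrix. The last diagonal entry of the inverse Hilbert matrix is $(2K+1)\binom{2K}K^2$, which gives \eqref{eq:scalar}.

For $s>0$, put $a=\min(s,\nu)$ and $B(s)=\nu^{-1}\int_{s-a}^sG(u)\,du$. We claim that
\begin{equation}\label{eq:schur}
\big(\Pi B(s)^{-1}\big|_{\cH}\big)^{-1}=\frac{a^{2K+1}}\nu\,S=\Lambda_\nu'(s)\,S .
\end{equation}
Let $J=-\sum_{k<K}P_{k+1}'(0)\Pi_k$. For $j\le k<K$, differentiating $P_{k+1}\Phi^{(j)}=0$ gives $P_{k+1}'\Phi^{(j)}=-P_{k+1}\Phi^{(j+1)}$. The cases $j<k$ show that $P_{k+1}'(0)$ vanishes on $V_{k-1}(0)$. The case $j=k$ then gives
\[
J\,\Pi_k\Phi^{(k)}(0)=\Pi_{k+1}\Phi^{(k+1)}(0).
\]
Also $J\Pi=0$. Hence $\psi_h(u)=\exp(uJ)\phi_h(0)$. With $U=\exp((s-a)J)$, it follows that $\psi_h(s-a+au)=U\Gamma_a\psi_h(u)$, and so
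\[
B(s)=\frac a\nu\,U\Gamma_aB_1\Gamma_aU^\top .
\]
Since $U^{-1}\Pi=\Pi$, this proves \eqref{eq:schur}.

\paragraph{The learning curve.}
Use the rescaled time $s$, and write $\bar e(s)=e(sN_*)$. By compactness, it suffices to prove (a) along sequences with $e(0)\to e_0$. Fix $0<s_0<s_1$. Until we let $s_0\to0$, the constants may depend on $s_0,s_1,\nu$.

The conditional mean of an update at rescaled time $s$ is $-\alpha A(s)\bar e$, where $A(s)$ is the average of $\phi_h(\phi_h-\gamma\phi_{h+1})^\top$ over the memory. The past is blank, so \eqref{eq:blowup} and Riemann summation give
\begin{equation}\label{eq:A}
A(s)=\Gamma_\omega\big(B(s)+o(1)\big)\Gamma_\omega
\end{equation}
uniformly on $[s_0,s_1]$. The same calculation with $\gamma=0$ shows that $M^2\ge c|\Gamma_\omega\bar e|^2$ there. Since $gN_*=\omega^{-2K}$, \eqref{eq:energy} yields
\begin{equation}\label{eq:fast}
\E\int_{s_0}^{s_1}\omega^{-2K}|\Gamma_\omega\bar e|^2ds\le C,\qquad\text{and hence}\qquad \E\int_{s_0}^{s_1}|(I-\Pi)\bar e|^2ds\le C\omega^2 .
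\end{equation}

Fix $\zeta_1\in\cH$, and define
\[
\zeta(s)=\exp\big(-(\Lambda_\nu(s_1)-\Lambda_\nu(s))S^\top\big)\zeta_1,\qquad y=(B^\top)^{-1}\zeta',\qquad \chi=\omega^K\Gamma_\omega^{-1}y .
\]
By \eqref{eq:schur}, $\Pi y=\zeta$. The function $y$ is Lipschitz on $[s_0,s_1]$. Hence $\chi-\zeta$ and its derivative are $O(\omega)$.

We compute the change of $\chi\cdot\bar e$. Updates occur at spacing $1/(mN_*)=\alpha\omega^{2K}$ in rescaled time. By \eqref{eq:A},
\[
\omega^{-2K}\chi^\top A\bar e=\omega^{-K}y^\top(B+o(1))\Gamma_\omega\bar e=\zeta'\cdot\bar e+o(1)\,\omega^{-K}|\Gamma_\omega\bar e| .
\]
This remains true if $\chi$ is evaluated at the next update time, since that changes $y$ by $o(1)$. By \eqref{eq:blowup}, an update changes $\chi\cdot\bar e$ by at most $C\omega^K\alpha|\delta|$. So the martingale part of these changes has variance $O(\omega^{2K})$, by \eqref{eq:energy}, and the incomplete update intervals at the two endpoints are negligible. Up to an error that vanishes in $L^2$, we obtain
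\[
\big[\chi\cdot\bar e\big]_{s_0}^{s_1}=\int_{s_0}^{s_1}(\chi'-\zeta')\cdot\bar e\,ds+o(1)\int_{s_0}^{s_1}\omega^{-K}|\Gamma_\omega\bar e|\,ds .
\]
By \eqref{eq:fast}, the right side tends to zero in $L^2$. Therefore $\zeta_1\cdot\bar e(s_1)-\zeta(s_0)\cdot\bar e(s_0)\to0$ in $L^2$.

By \eqref{eq:taylor} and the bound on $Y$ in \eqref{eq:energy}, the $L^2$ norm of $\Pi(\bar e(s_0)-e(0))$ is at most $Cs_0^{K+1/2}+o(1)$, with $C$ independent of $s_0$. Letting $s_0\to0$ shows that
\[
\Pi\bar e(s_1)\longrightarrow\exp(-\Lambda_\nu(s_1)S)\,\Pi e_0\quad\text{in }L^2 .
\]
Together with \eqref{eq:fast}, this shows that $\E|\bar e(s)|^2$ converges to the claimed limit in $L^1$ on compact subintervals of $(0,\infty)$. These functions are nonincreasing and the limit is continuous. The convergence is therefore locally uniform, which proves (a).

\paragraph{Optimization.}
If $N/N_*\to\nu\in(0,\infty)$, part (a) gives $\tau(N)/N_*\to s(\nu)$, where $\Lambda_\nu(s(\nu))=L_\varepsilon$. If $N/N_*\to\infty$, then $\tau(N)/N_*\to\infty$ by Theorem~\ref{thm:law}.

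For small sizes we use a bound that holds for every $N\ge1$. Start from a unit vector in $\cH$. The quantity $|P_K(vt)e(t)|$ changes at rate at most $Cv|e|$ between updates. As the past is blank, each update changes it by at most $Cw^K\alpha|\delta|$. Thus $\E|e(t)|\ge1-Cvt-C\sqrt{\lambda_Kt}$, and
\begin{equation}\label{eq:crude}
\tau(N)\ge c\min(1/v,\,1/\lambda_K).
\end{equation}
For $N=1$ no old episode is ever sampled, so the bound then holds for any past. Since $1/v=N_*/\omega$ and $1/\lambda_K=N_*(N_*/N)^{2K}$, we conclude that $\tau(N)/N_*\to\infty$ also when $N/N_*\to0$.

It remains to minimize $s(\nu)$. We have
\[
\Lambda_\nu(s)=\nu^{2K}\Big(s-\frac{2K+1}{2K+2}\,\nu\Big)\quad(\nu\le s),\qquad
\Lambda_\nu(s)=\frac{s^{2K+2}}{(2K+2)\,\nu}\quad(\nu\ge s).
\]
For fixed $s$, differentiation shows that the unique maximum is at $\nu=\xi s$. Its value is $\xi^{2K}s^{2K+1}/(2K+1)$. Hence $s(\nu)$ has a unique minimizer, which satisfies $\nu=\xi s(\nu)$ and $\nu^{2K+1}=(2K+1)\xi L_\varepsilon$. Every subsequential limit of $N_{\rm opt}/N_*$ must equal this minimizer. This proves (b).\qed

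\section{Memory size under prioritized replay}\label{app:per}

When $\gamma=0$, every update satisfies $|e^+|^2\le|e|^2-\alpha\delta^2$. Blank transitions have priority zero. If all priorities vanish, no update can change $e$. Otherwise, Chebyshev's sum inequality shows that
\[
\E[\delta^2\mid\text{history}]=\frac{\sum|\delta|^{\beta+2}}{\sum|\delta|^\beta}
\]
is at least the unweighted mean of $\delta^2$ over the new transitions in the memory. Hence \eqref{eq:onestep} and \eqref{eq:energy} hold with $W$ replaced by the set of the $\min(t,N)$ new episodes. By Lemma~\ref{lem:energy}, the same is true for uniform replay from an empty buffer.

For $N\le N_*$, the proof of Theorem~\ref{thm:law} used no other property of the sampling probabilities. It therefore applies unchanged.

For $N\ge N_*$, the lower bound is Lemma~\ref{lem:hard}. For $N_*\le t\le w_0/v$, Lemma~\ref{lem:window}(b) gives $M\ge c\,\omega^K|e|$. Each such step multiplies $\E|e|^2$ by at most $\exp(-cg\omega^{2K})=\exp(-c/N_*)$. Since $\omega$ is small, there are enough of these steps to conclude that $\tau_\beta\le CN_*$.\qed

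\section{Noisy rewards}\label{app:noise}

\paragraph{Upper bound.}
Index the transitions by $i$. Let $f_i$ and $f_i^+$ be the features and next features of transition $i$, and let $\eta_i$ be its noise. Update $u$ selects transition $I_u$. The $I_u$ are independent of each other and of the noise. Put $p_{ui}=\Pr(I_u=i)$. A transition stays in the memory for at most $N$ steps, so $\sum_u\alpha p_{ui}\le g$.

By linearity, the error after $n$ updates is the noiseless error plus a vector $\tilde e$ that is linear in the noise. The cross term has mean zero, so the mean squared error increases by exactly $\E|\tilde e|^2$.

Fix a unit vector $z_n$, and define backwards
\[
z_{u-1}=z_u-\alpha\,(f_{I_u}-\gamma f_{I_u}^+)\,(f_{I_u}\cdot z_u).
\]
Then $z_u$ depends only on $I_{u+1},\dots,I_n$, and
\[
z_n\cdot\tilde e=\sum_i\eta_ib_i,\qquad b_i=\sum_u\alpha\,\mathbf 1\{I_u=i\}\,f_i\cdot z_u .
\]
By \eqref{eq:positive} and $|f_i-\gamma f_i^+|\le2$,
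\[
\E|z_{u-1}|^2\le\E|z_u|^2-\alpha(1-\gamma^2-4\alpha)\,\E(f_{I_u}\cdot z_u)^2 .
\]
Put $X_i=\sum_u\alpha p_{ui}\,\E(f_i\cdot z_u)^2$. Summing over $u$ gives $\sum_iX_i\le2/(1-\gamma^2)$.

In $b_i$, split the indicator as $p_{ui}+(\mathbf 1\{I_u=i\}-p_{ui})$. The first part has second moment at most $gX_i$, by Cauchy--Schwarz. The terms of the second part are reverse martingale differences, so its second moment is at most $\alpha X_i$. Hence
\[
\E(z_n\cdot\tilde e)^2\le2\sigma^2(g+\alpha)\sum_iX_i\le\frac{8g\sigma^2}{1-\gamma^2}.
\]
Summing over an orthonormal basis gives $\E|\tilde e|^2\le Cg\sigma^2$. If this is at most $3\varepsilon^2/4$, the noisy learning time lies between the noiseless learning times for $\varepsilon$ and $\varepsilon/2$. This proves (a).

\paragraph{Lower bound.}
We use Le Cam's two-point method, with $\theta^*=\pm z$ for a unit vector $z\in\cH$. The old rewards have the same law in both cases. By \eqref{eq:taylor}, the means of each new reward up to step $t$ differ by at most $C(vt)^K$. The Kullback--Leibler divergence between the two data distributions is therefore at most $Ct(vt)^{2K}/\sigma^2$.

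Any estimate satisfies $|\hat\theta-z|^2+|\hat\theta+z|^2\ge2$. So the larger of its two risks is at least one minus the total variation distance. By Pinsker's inequality, this exceeds $\varepsilon^2$ when $t\le c\,(\sigma^2/v^{2K})^{1/(2K+1)}$.\qed

\section{The adaptive memory size}\label{app:adapt}

The lower bound in Theorem~\ref{thm:adapt} follows from Lemmas~\ref{lem:energy} and~\ref{lem:hard}.

For the upper bound, let $a_i$ be the mean squared TD error of new episode $i$ at an arbitrary error $e$, and let $\bar a_t=t^{-1}\sum_{i=1}^ta_i$. For $K+1\le t\le w_0/v$, Lemma~\ref{lem:window}(b) and the inequality $\sum_h\delta_h^2\ge(1-\gamma)^2\sum_hq_h^2$ give
\begin{equation}\label{eq:fresh}
\bar a_t\ge c\,(vt)^{2K}|e|^2 .
\end{equation}
We claim that there are $\kappa_0=\kappa_0(K)$ and a constant $w_1\in(0,w_0]$ such that
\begin{equation}\label{eq:flat}
\max_{1\le i\le t}a_i\le\kappa_0\,\bar a_t\qquad\text{whenever }vt\le w_1 .
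\end{equation}
For $t\le K$, it suffices to take $\kappa_0\ge K$. For larger $t$, the vector of TD errors of episode $i$ is a polynomial of degree at most $K$ in $i/t$, plus a remainder $O((vt)^{K+1}|e|)$. By \eqref{eq:fresh}, this remainder is $O(vt\sqrt{\bar a_t})$. As in Lemma~\ref{lem:window}, the maximum of the polynomial is bounded by its root mean square times a constant that depends only on $K$. Taking $w_1$ small proves \eqref{eq:flat}.

We now show by induction that no new episode is deleted while $vt\le w_1$. Before a test, all $t$ new episodes are present, so $\Delta_t=\bar a_t$. If $\max_j\Delta_j$ is attained at some $j\ge t$, then $n=j$ passes the test. Otherwise $\max_j\Delta_j\le\max_{i\le t}a_i\le\kappa\Delta_t$ by \eqref{eq:flat}, and $n=t$ passes. In both cases the algorithm keeps at least $t$ episodes.

The memory that it keeps has mean squared TD error at least $\Delta_t/\kappa$. By \eqref{eq:onestep} and \eqref{eq:fresh}, each step with $N_*\le t\le w_1/v$ therefore multiplies $\E|e|^2$ by at most
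\[
\exp(-cg\omega^{2K}/\kappa)=\exp\big(-c/(\kappa N_*)\big).
\]
When $\kappa\omega$ is small enough, this gives a learning time of at most $C\kappa N_*$.\qed

\end{document}
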